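# Exact Dense Subgraph Computation in Evolving Graphs with Random Edge Lifetimes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast dynamic algorithms for dense subgraphs are approximate. On sparse graphs, exact answers have required about linear time per update. We show that random removals break this barrier. In our model an adversary fixes all edge additions in advance, and each edge is removed at an independent random time that the algorithm does not know.

Suppose that lifetimes are exponential, so that every removed edge is uniformly random, and that the graph has at most $m$ edges. We decide exactly whether the maximum density exceeds a given rational $\lambda$ in $m^{1/2+o(1)}$ expected amortized time. For integer $\lambda$, we explicitly maintain a set maximizing $|E(S)|-\lambda|S|$ in $m^{5/6+o(1)}$ expected amortized time.

The first result is a case of a general reduction: every monotone property can be maintained at about $\sqrt m$ times the cost of its incremental and decremental versions. This covers thresholded minimum-cost flow, where the exponent $1/2$ is optimal under the OMv conjecture. The second result extends to the exact size of a maximum bipartite matching when the vertices of one side come and go. For arbitrary independent removal times of bounded density, we determine the complexity of the density threshold problem up to subpolynomial factors, assuming the Orthogonal Vectors conjecture.

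**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory—*Graph algorithms*

**Keywords:** Densest Subgraph; Dynamic Graph; Exact Algorithm; Smoothed Analysis

## 1. INTRODUCTION

Dense subgraphs are a standard signal for communities and events in social data. Such data changes constantly, and it changes asymmetrically: new links can form highly structured patterns, while old links tend simply to expire. Epasto, Lattanzi and Sozio [13] captured this with a model in which edges are added adversarially and removed uniformly at random. They maintained a $(2+\epsilon)$-approximate densest subgraph in polylogarithmic amortized time.

Later algorithms reached a $(1+\epsilon)$-approximation under adversarial removals [12, 23], so approximation does not need the randomness. We ask what random removals are good for, and we show that they make *exact* answers possible in sublinear time.

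We give each edge an independent random removal time. An input has $N$ edges and lasts one unit of time. It is *$\phi$-smooth* if every removal time has probability density at most $\phi$. The case $\phi=1$ includes exponential lifetimes, while $\phi=N$ leaves almost no randomness. With all numerical parameters polynomially bounded, we prove the following.

- **Every monotone property** whose incremental and decremental versions take total time $T$ can be maintained in expected total time $\tilde O(T\sqrt{\phi N})$ (Theorem 1).
- **Exact thresholds.** In expected total time $N^{3/2+o(1)}\sqrt\phi$ we maintain whether the maximum density exceeds a given rational, and whether there is a flow of a given value and cost. For simple graphs we also maintain the ceiling of the maximum density, which is the optimal maximum out-degree of an orientation (Theorem 2).
- **Exact optimization.** For a given integer $\lambda$ we explicitly maintain a maximizer of $|E(S)|-\lambda|S|$ in expected total time $N^{11/6+o(1)}\phi^{1/6}$. If any set has density above $\lambda$, this one does. The same algorithm maintains the exact size of a maximum matching between transient clients and fixed servers (Theorems 3 and 4).
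- **Lower bounds.** Under the Orthogonal Vectors conjecture, the bound for rational density thresholds is optimal up to $N^{o(1)}$ for every $\phi=N^\gamma$ with $0\le\gamma\le1$. Under the OMv conjecture, the bound for flows is optimal already for exponential lifetimes (Theorems 5 and 6).

Our algorithms are always correct, and randomness affects only their running time. To our knowledge, no update time polynomially below linear was known for these problems on sparse graphs with adversarial additions and random removals.

There are two limitations. We compare the maximum density with thresholds, but we do not maintain its exact rational value. Also, the adversary of [13] decides exactly when removals occur, whereas here the removal times are random too. Our main lemma is false without this (Section 4.2).

Section 2 discusses earlier work and Section 3 defines the model. Section 4 gives the algorithms, Section 5 the lower bounds, and Section 6 some open questions.

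## 2. RELATED WORK

**Densest subgraph problem.** Goldberg [16] solved the static problem by maximum flow. As $\lambda$ varies, the maximizers of $|E(S)|-\lambda|S|$ give the density-friendly decomposition [24]. Dynamic approximation began with [4, 13]. Sawlani and Wang [23] reached ratio $1+\epsilon$, and De Man et al. [12] obtain amortized time $O(\epsilon^{-5}\log n)$. An exact comparison with a threshold may need $\epsilon<1/m$, where these bounds are worse than recomputation. Conditional lower bounds for the exact problem under adversarial updates appear in [17, 19].

**Flows and matchings.** Thresholded minimum-cost flow takes almost-linear total time under additions only [10] and under removals only [7]. We use both results as black boxes. Bosek et al. [5] maintain a maximum matching in total time $O(m\sqrt n)$ when clients arrive and never leave. Algebraic methods maintain the matching size in time $O(n^{1.407})$ per edge update [9], which gains nothing on sparse graphs.

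**Random updates.** In the average-case models of [2, 18], the added edges are random as well. In the smoothed model of Meir and Paz [20], some updates are replaced by updates to uniformly random vertex pairs. Our adversary chooses every edge that ever appears. The bounded-density formulation follows Beier and Vöcking [3]. Peng and Rubinstein [22] reduce fully dynamic to incremental algorithms, but need worst-case update bounds and advance knowledge of the removal order.

**Techniques.** Working in rounds and keeping a supergraph that ignores removals are ideas from [13]. Lemma 5 is a dynamic relative of the classical $O(\sqrt N)$ bound on the total influence of a monotone function [21]. We also use the switching networks of Clos [11], the monotonicity of parametric cuts [15, 25], and the device of Forster et al. [14] of reversing a path to a random point of a truncated search. Theorem 5 builds on the reduction of Abboud and Vassilevska Williams to counting reachable vertices [1].

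## 3. PROBLEM DEFINITION

**Preliminaries.** The density of a nonempty vertex set $S$ is $|E(S)|/|S|$, and $\rho^*$ is the maximum density. Parallel edges are allowed unless stated otherwise. The notation $\tilde O$ hides polylogarithmic factors. Capacities, costs, and the numerator and denominator of $\lambda\ge0$ are polynomially bounded nonnegative integers.

A *network* is a directed graph with arc capacities and an integer *excess* $x(v)$ at each vertex. The *value* of a vertex set $S$ is
$$g(S)=x(S)-\delta^+(S),$$
where $\delta^+(S)$ is the total capacity of the arcs leaving $S$. The network is *routable* if $g(S)\le0$ for all $S$. By the max-flow min-cut theorem, this holds exactly when all positive excess can be sent to vertices of negative excess, with each such $v$ absorbing at most $-x(v)$. Reversing a unit arc $u\to v$ while moving one unit of excess from $u$ to $v$ leaves $g$ unchanged.

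The following facts are standard [15, 25].

**LEMMA 1.** *(a) Let $g,g'$ come from excesses $x\le x'$ on the same graph. If $S$ maximizes $g$ and $S'$ maximizes $g'$, then $S\cap S'$ maximizes $g$ and $S\cup S'$ maximizes $g'$. Hence there are a least and a greatest maximizer, and both grow with $x$.*

*(b) Suppose we add a vertex with nonpositive excess and no incoming arc. The least maximizer is unchanged, and the old maximizers are exactly the restrictions of the new ones.*

PROOF. Submodularity of $\delta^+$ gives $g(S\cap S')+g'(S\cup S')\ge g(S)+g'(S')$, which proves (a). For (b), the old sets keep their values, and including the new vertex never raises a value. □

**Problem definition.** An input has at most $N\ge2$ *items*, usually edges. For each item, the adversary fixes in advance an addition time in $[0,1]$ and the distribution of a later removal time. Simultaneous additions come in a fixed order. An item whose removal time exceeds 1 is never removed.

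For $1\le\phi\le N$, the input is *$\phi$-smooth* if the removal times are independent and each falls in any subinterval of $[0,1]$ of length $\tau$ with probability at most $\phi\tau$. The algorithm knows $\phi$ and bounds on the input size. It starts from the empty set, sees the updates one at a time, and must answer after each.

Let $E_t$ be the set of items present after $t$ updates. For $a\le t$ let
$$E^-_{a,t}=E_a\cap\dots\cap E_t,\qquad E^+_{a,t}=E_a\cup\dots\cup E_t .$$
For fixed $a$, the first set undergoes only removals and the second only additions. A function $f$ on sets of items is *monotone* if adding an item never decreases it. Its *gap* and *variation* are
$$\mathrm{gap}_f(a,t)=f(E^+_{a,t})-f(E^-_{a,t}),\qquad \Lambda(f)=\max_{t_0<\dots<t_r}\ \sum_{i=1}^r\mathrm{gap}_f(t_{i-1},t_i).$$

## 4. ALGORITHMS

We begin with updates of a single kind. We then bound the variation of an arbitrary monotone function, and apply that bound first to thresholds and then to optimization.

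### 4.1 Warm-up: Additions Only or Removals Only

We rely on the following results.

**FACT 1** ([10, Theorem 1.4], [7, Theorem 1.6], [8]). *Consider a directed graph with at most $M$ arcs and polynomially bounded integer capacities, costs and demands. One can decide after every update whether the demands can be met at cost at most a given $F\ge0$, deterministically and in total time $M^{1+o(1)}$, in each of two settings:*

1. *the updates are arc additions;*
2. *the updates are $O(M)$ arc removals and capacity decreases.*

*An integral maximum flow and a minimum cut of a static graph can be found in the same time.*

Adding an edge to a graph makes its flow problem harder, but also creates new arcs, so neither setting applies directly. We therefore simulate new arcs by removals from a switching network.

**LEMMA 2** (Clos [11]). *In time $M^{1+o(1)}$ one can build a directed acyclic graph with at least $M$ sources (inputs) and $M$ sinks (outputs) that has the following property. Any online sequence of input–output pairs, using each terminal at most once, can be joined by vertex-disjoint paths in time $M^{o(1)}$ per pair.*

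PROOF. Let $k=\lceil\sqrt{\log_2M}\rceil$ and $\beta=2^k$. Let $C_1$ be the complete bipartite graph from $\beta$ inputs to $\beta$ outputs. The graph $C_j$ has $\beta^j$ inputs and $\beta^j$ outputs, in groups of $\beta$, and contains $2\beta-1$ copies of $C_{j-1}$. Each input in group $i$ has an arc to input $i$ of every copy. Outputs are attached symmetrically.

Given a new pair, earlier pairs from its input group block at most $\beta-1$ copies, and so do earlier pairs from its output group. Some copy therefore has both required terminals unused, and we recurse in it. The graph $C_k$ has $O(2^k\beta^{k+1})=M^{1+o(1)}$ arcs, and a path is found in time $O(\beta k)$. □

**LEMMA 3.** *Suppose an arbitrary initial network grows by receiving new vertices, each with an excess and with arcs to existing vertices. If it never has more than $M$ vertices and arcs, then routability can be decided after every step in total time $M^{1+o(1)}$.*

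PROOF. Let $Z$ be a polynomial bound exceeding the total capacity and every $|x(v)|$.

We first make all in-degrees and out-degrees at most two, using auxiliary vertices of excess 0 and auxiliary arcs of capacity $Z$. The arcs leaving a vertex are spread along a path that starts at it. An arc entering $u$ is redirected to a fresh *entry vertex*, which points to the previous entry vertex of $u$, or to $u$ if there is none. New arcs still leave only new vertices.

Now build a host graph with a sink, $O(M)$ *slots*, and the graph of Lemma 2. Each slot supplies $Z$ units and has an arc of capacity $2Z$ to the sink. It also has arcs to two private inputs and from two private outputs. All arcs other than the sink arcs have capacity $Z$.

To embed a vertex $v$, take an unused slot and lower its sink arc to capacity $Z-x(v)$. For each arc $v\to u$, do the following.

1. Join an unused input of $v$ to an unused output of $u$ by Lemma 2.
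2. Lower the arc from $v$ to that input to the required capacity.
3. At every vertex of the path except the last, remove all outgoing arcs that are not on the path.

Finally, remove the arcs from $v$ to its unused inputs. Later paths avoid the earlier ones, so their arcs are intact. The initial network is embedded in the same way, after slots have been assigned to all its vertices.

Unused slots can send their supply straight to the sink. Flow from a used slot can follow only embedded arcs and sink arcs. The host is therefore feasible exactly when every set $S$ of embedded vertices satisfies
$$Z|S|\le\sum_{v\in S}(Z-x(v))+\delta^+(S),$$
which is routability. The host undergoes only removals and capacity decreases, so Fact 1 applies. □

**LEMMA 4.** *For graphs with at most $N$ edges, whether $\rho^*>\lambda$ can be maintained in total time $N^{1+o(1)}$ under additions only, and also under removals only.*

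PROOF. Write $\lambda=p/q$. Give each vertex excess $-p$. Represent each edge by a node of excess $q$ with arcs of capacity $q$ to its two endpoints. The maximum value is $\max_S(q|E(S)|-p|S|)$, so the network is routable exactly when $\rho^*\le\lambda$.

Lemma 3 handles additions. For removals, view the network as a flow problem in which each edge node supplies $q$ and each vertex has an arc of capacity $p$ to a sink. To remove an edge, add an arc of capacity $q$ from its node to the sink, and use Fact 1. □

### 4.2 The Variation of a Monotone Function

The next lemma is the only place where the upper bounds use smoothness. Additions can only push a monotone function up, so it can oscillate only as often as removals bring it down. Removals do this slowly, because the *distribution* of the removed set moves slowly.

**LEMMA 5.** *Let $f$ be monotone with values in $[0,R]$. Suppose that $f(X)$ has standard deviation at most $\sigma$ whenever $X$ contains the items independently, with arbitrary probabilities. On a $\phi$-smooth input,*
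$$\mathbb E\,\Lambda(f)=O\big((R+\sigma\sqrt{\phi N\log N})\log N\big).$$
*In particular, $\mathbb E\,\Lambda(f)=\tilde O(R\sqrt{\phi N})$ for every monotone $f$ with values in $[0,R]$.*

PROOF. *Discretization.* Let $\eta=(2N)^{-3}$. Cut $[0,1]$ into cells at the addition times and at the multiples of $\eta/\phi$. Treat each cell and each addition as one *step*, so that there are $K=O(\phi/\eta)$ steps. Let $I_k$ and $D_k$ be the sets of items added and removed in the first $k$ steps. The set $I_k$ is deterministic, and $D_k$ has a product distribution $P_k$.

The probability that some cell contains two removals is at most $N^2\eta\le1/N$. Since $\Lambda(f)\le2NR$ always, this event contributes $O(R)$ to the expectation. Outside it, each step has at most one update. Then $\Lambda(f)$ is at most the largest sum of
$$\psi(i,j)=f(I_j\setminus D_i)-f(I_i\setminus D_j)$$
over a family of disjoint intervals $(i,j]$ of steps. Note that $\psi$ is nonnegative and grows when its interval is enlarged.

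*Movement of the distribution.* Let
$$H_k^2=\sum_D\Big(\sqrt{P_{k-1}(D)}-\sqrt{P_k(D)}\Big)^2 .$$
This squared Hellinger distance is subadditive over the coordinates of product distributions. Consider an item whose probability of having been removed grows from $p$ to $p'\le p+\eta$ in step $k$. It contributes
$$(\sqrt{p'}-\sqrt p)^2+(\sqrt{1-p}-\sqrt{1-p'})^2\le2\eta,$$
so $H_k\le\sqrt{2N\eta}\le1/2$. Moreover, for $p'>0$,
$$(\sqrt{p'}-\sqrt p)^2\le\frac{(p'-p)^2}{p'}\le\eta\int_p^{p'}\frac{dy}{\max(y,\eta)},$$
as one checks separately for $p'\le\eta$ and $p'>\eta$. The other term satisfies the symmetric bound. Summing over steps and items gives $\sum_kH_k^2\le2N\eta(1+\ln(1/\eta))$. By Cauchy–Schwarz,
$$\sum_kH_k=O(\sqrt{\phi N\log N}).\tag{1}$$

*A fixed partition.* Let $\Phi(j,k)=\mathbb E f(I_j\setminus D_k)$. Fix $j$ and $k$, and put $\Delta=\Phi(j,k-1)-\Phi(j,k)\ge0$ and $F(D)=f(I_j\setminus D)-\Phi(j,k)$. By Cauchy–Schwarz and the triangle inequality,
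$$\Delta=\sum_DF\,\big(\sqrt{P_{k-1}}-\sqrt{P_k}\big)\big(\sqrt{P_{k-1}}+\sqrt{P_k}\big)\le H_k\big(\sqrt{\sigma^2+\Delta^2}+\sigma\big)\le H_k(2\sigma+\Delta).$$
Hence $\Delta\le4\sigma H_k$. It follows that
$$\mathbb E\,\psi(i,j)=\Phi(j,i)-\Phi(i,j)\le\Phi(j,j)-\Phi(i,i)+8\sigma\sum_{i<k\le j}H_k .$$
Over any *fixed* sequence of consecutive intervals, the first two terms telescope. The expected sum of $\psi$ is therefore at most
$$R+8\sigma\sum_kH_k.\tag{2}$$

*All partitions.* Take any family of disjoint intervals, and consider those with length in $(2^{\ell-1},2^\ell]$. Each such interval $(i,j]$ lies in the block $(c2^\ell,(c+2)2^\ell]\cap(0,K]$ with $c=\lfloor i/2^\ell\rfloor$. At most two of them have the same $c$. The blocks with even $c$ form a fixed sequence of consecutive intervals, and so do the blocks with odd $c$.

There are $O(\log N)$ values of $\ell$. So the sum over any family is at most twice the total of $O(\log N)$ sums that do not depend on the family, and each of these obeys (2). Together with (1), this proves the lemma. □

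**Remark.** Suppose instead that the adversary alternates additions with removals of a uniformly random edge, as [13] allows. The monotone property "there are at least $m$ edges" can then change at every update. So the lemma needs randomness in the timing of removals.

### 4.3 Fully Dynamic Case: Exact Thresholds

Let $f$ be monotone with values in $\{0,\dots,R\}$, where $R$ is polynomially bounded. We say that $f$ has *one-sided cost* $T\ge N$ if, for each $k$, the predicate $f\ge k$ can be maintained in total time $T$ under additions only, and also under removals only. This time includes initialization on an arbitrary set of items.

Algorithm 1 keeps the current set between a growing and a shrinking copy. It starts a new round as soon as the copies disagree.

```
Algorithm 1  Track(f)
for each round do
    Let E_a be the current set. Find k = f(E_a) by binary search. Output k.
    Start an additions-only test of f ≥ k+1 on E_a.
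    Start a removals-only test of f ≥ k on E_a.
    loop
        Wait for an update and give it to the test of its kind.
        if that test changes its answer then end the round.
        Output k.
```

**THEOREM 1.** *Let $f$ have one-sided cost $T$, and let $\sigma$ be as in Lemma 5. Algorithm 1 always outputs $f(E_t)$. On a $\phi$-smooth input its expected total time is $\tilde O(T(R+\sigma\sqrt{\phi N}))$. For a monotone property ($R=1$) this is $\tilde O(T\sqrt{\phi N})$.*

PROOF. During a round, $k\le f(E^-_{a,t})\le f(E_t)\le f(E^+_{a,t})\le k$. When the round ends, $\mathrm{gap}_f(a,t)\ge1$. There are therefore at most $1+\Lambda(f)$ rounds, each costing $\tilde O(T)$. Apply Lemma 5. □

**THEOREM 2.** *On $\phi$-smooth inputs, each of the following can be maintained exactly, by a deterministic algorithm, in expected total time $N^{3/2+o(1)}\sqrt\phi$:*

*(a) whether $\rho^*>\lambda$, for a given rational $\lambda$;*

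*(b) the number $\lceil\rho^*\rceil$, if there are no loops and no vertex pair is added twice;*

*(c) whether a directed graph has an $s$–$t$ flow of a given value and at most a given cost.*

PROOF. Parts (a) and (c) are monotone properties of one-sided cost $N^{1+o(1)}$, by Lemma 4 and Fact 1.

For (b), Lemma 4 applies because $\lceil\rho^*\rceil\ge k$ means $\rho^*>k-1$. The graph is simple, so $R=O(\sqrt N)$. It remains to show that $\sigma=O(1)$. For a product-distributed edge set $X$, the Efron–Stein inequality [6, Theorem 3.1] gives
$$\operatorname{Var}\rho^*(X)\le\mathbb E\sum_e\big(\rho^*(X)-\rho^*(X\setminus e)\big)^2 .$$
Let $S$ be a densest set of $X$. Only the edges inside $S$ contribute, and each contributes at most $1/|S|^2$. The variance is thus at most $1/2$. Rounding up adds at most 1 to the standard deviation. □

Part (c) includes $s$–$t$ reachability and exact thresholds on distance, maximum flow and bipartite matching size.

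### 4.4 Fully Dynamic Case: Optimal Subgraphs and Matchings

Algorithm 1 does not output a subgraph. It is also too slow for $\max_S(|E(S)|-\lambda|S|)$, which may change at every update. We now apply Lemma 5 to the optimal *set* instead of the optimal value.

We treat a more general problem. The items are *clients*, each with a nonempty list of *servers*, and each server has a fixed positive integer capacity. Let $M\ge N$ bound the total length of the lists.

Form a network with a unit arc from every client to each server on its list. Present clients have excess 1, other clients have excess 0, and each server has excess equal to minus its capacity. Let $g_E$ be the value function when the set of present clients is $E$. By the max-flow min-cut theorem, a maximum matching that respects the capacities has size $|E|-\max g_E$.

For dense subgraphs with an integer $\lambda\ge1$, each edge is a client that lists its endpoints, and all capacities are $\lambda$. Then $M=2N$, and the servers in a maximizer of $g_E$ form a maximizer of $|E(S)|-\lambda|S|$.

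The algorithm stores only the clients and servers seen so far. By Lemma 1(b), we may analyze it in the network that contains all of them.

**Following a growing maximizer.** Consider a unit-capacity network with initial excess $x_0$. Suppose a set $B_0$ satisfies
$$\delta^+(B_0)=0,\qquad x_0\ge0\text{ on }B_0,\qquad x_0\le0\text{ elsewhere}.\tag{3}$$
Units of excess arrive one at a time, and vertices may be added as in Lemma 1(b). Starting from $B=B_0$, we try to keep $B$ a maximizer while scanning at most $h$ arcs per unit.

When a search runs out of budget, we guess that its unit could be routed, and we leave the unit at a random place. A *verifier* checks these guesses. It is an instance of Lemma 3, started on the initial network with excess $\min(x_0,0)$. It receives every new vertex, but none of our arc reversals. To *submit* a unit at $c$ means to give the verifier a new vertex of excess 1 with an arc to $c$. For routability, this is equivalent to raising the excess of $c$ by one.

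```
Algorithm 2  Grow(c)                      // a unit arrives at c
if c ∈ B then x(c) ← x(c)+1; return.      // the unit is kept
Search from c along arcs, never entering B, until one case occurs:
  (i)   a vertex z with x(z) < 0 is reached (possibly z = c);
  (ii)  h distinct arcs have been scanned: let z be the tail of a
        uniformly random one of them;     // the unit is parked at z
  (iii) the search is exhausted, having reached the set X.
In cases (i) and (ii): reverse the search path from c to z;
    x(z) ← x(z)+1; submit a unit at c.
In case (iii): x(c) ← x(c)+1; B ← B ∪ X.  // the unit is kept
```

Paths are reversed only outside $B$. In case (iii), the set $X$ has no negative excess and every arc leaving it enters $B$. The procedure therefore preserves the following.

**INVARIANT 1.** *The current arcs and excesses define the value function $g$ of the true instance. No arc leaves $B$, and $x\ge0$ on $B$.*

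**LEMMA 6.** *Let $L$ be the least maximizer of the current $g$.*

*(a) $B\setminus B_0\subseteq L$.*

*(b) If the verifier's network is routable, then $B$ maximizes $g$.*

*(c) If it is not routable, then some unit has been parked in $L\setminus B_0$.*

PROOF. (a) Consider the moment just after case (iii), and let $S$ be any maximizer. By Invariant 1, $g(S\cup B)-g(S)$ equals $x(B\setminus S)$ plus the number of arcs from $S$ to $B\setminus S$. Both terms are nonnegative, so both vanish. Since $x(c)>0$, we get $c\in S$. Every vertex of $X$ is reachable from $c$ inside $B$, so $X\subseteq S$. Thus $X$ lies in the least maximizer, and by Lemma 1 it stays there.

Let $y\ge0$ be the vector $\max(x_0,0)$ plus the kept units. It is supported on $B$. The verifier tests whether $g'(S)=g(S)-y(S)$ is nonpositive for all $S$.

(b) If it is, then $\max g\le y(B)$. Initially $x(B)=y(B)$. Each kept unit raises $y(B)$ by one and $x(B)$ by at least one. Hence $g(B)=x(B)\ge y(B)\ge\max g$.

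(c) With respect to the current arcs, $g'$ is the value function of the excess $x'=x-y$. This vector starts nonpositive, and it grows only at the vertices $z$ of cases (i) and (ii). In case (i) it stays nonpositive at $z$. So $x'$ is positive only where a unit was parked.

If $\max g'>0$, the least maximizer of $g'$ contains such a vertex. That maximizer lies in $L$ by Lemma 1(a), and units are never parked in $B_0$. □

**The main algorithm.** The *mirror* of a network is obtained by reversing all arcs and negating all excesses. Its value function is $X\mapsto g(V\setminus X)-g(V)$, where $V$ is the vertex set. Its maximizers are therefore the complements of the maximizers of $g$. A departing client appears in the mirror as an arriving unit.

At the start of a round we compute a maximum matching and reverse its arcs, moving the excess accordingly. Let $S_0$ be the set of vertices reachable from the unmatched present clients. It contains no server with spare capacity, so it satisfies (3) and is a maximizer. Its complement satisfies (3) in the mirror.

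Let $\mathrm{vol}$ denote the sum of degrees, counting both incoming and outgoing arcs. Set
$$w=\lceil(N/\phi)^{1/6}\rceil,\qquad h=\lceil M/w\rceil .$$

```
Algorithm 3  MainOpt
for each round do
    Let E_a be the current set of clients. Compute S_0 and output it.
    Start Grow on a copy of the network, from S_0. Call its set B.
    Start Grow on the mirror, from the complement of S_0.
        Call the complement of its set A.
    loop
        Wait for an update.
        if client c arrives then
            add its new servers and c (with excess 0) to the first copy;
            call Grow(c) there.
        if a client c ∈ E_a departs then call Grow(c) in the mirror.
        if the round has had w updates, or vol(B \ A) > h,
            or a verifier reports "not routable" then end the round.
        Output a best set S with A ⊆ S ⊆ B, found by a minimum cut.
```

**THEOREM 3.** *After every update, Algorithm 3 outputs a maximizer of $g_{E_t}$.*

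PROOF. This is clear at the start of a round. Later in the round, Lemma 6(b) shows that $B$ is a maximizer for $E^+_{a,t}$ and that $A$ is one for $E^-_{a,t}$. Also $A\subseteq S_0\subseteq B$. If $S$ is any maximizer for $E_t$, then by Lemma 1(a) so is $(S\cap B)\cup A$, which lies between $A$ and $B$. □

**THEOREM 4.** *On a $\phi$-smooth input, Algorithm 3 maintains the maximizer explicitly, together with its value, in expected total time*
$$M^{1+o(1)}N^{5/6}\phi^{1/6}.$$
*In particular, it maintains the exact maximum matching size in this time. For an integer $\lambda\ge1$, it maintains a maximizer of $|E(S)|-\lambda|S|$ in expected total time $N^{11/6+o(1)}\phi^{1/6}$.*

For comparison, one augmenting-path search per update takes total time $O(MN)$.

**Proof of Theorem 4**

We show that each round, with probability at least $1/2$, either is long or uses up much of the variation of one fixed monotone function. Let $S_{\min}(E)$ and $S_{\max}(E)$ be the least and greatest maximizers of $g_E$, and define
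$$f(E)=\mathrm{vol}(S_{\min}(E))+\mathrm{vol}(S_{\max}(E)).$$
Here volumes are measured in the network of all clients, so they are at least the volumes seen by the algorithm. By Lemma 1, $f$ is monotone, and its values lie in $[0,4M]$.

Fix the entire update sequence. For a round that starts after update $a$, let $t^*$ be the first $t>a$ such that $t=a+w$, or $\mathrm{gap}_f(a,t)>h/(2w)$, or $t$ is the last update. The round is *good* if it does not end before update $t^*$.

**LEMMA 7.** *Conditioned on the earlier rounds, a round is good with probability at least $1/2$.*

PROOF. Let $t=t^*-1$ and
$$Y=\big(S_{\min}(E^+_{a,t})\setminus S_{\min}(E_a)\big)\cup\big(S_{\max}(E_a)\setminus S_{\max}(E^-_{a,t})\big).$$
This set does not depend on the random choices of the round, and $\mathrm{vol}(Y)\le\mathrm{gap}_f(a,t)\le h/(2w)$.

We have $S_{\min}(E_a)\subseteq S_0\subseteq S_{\max}(E_a)$. Applying Lemma 6(a) to both copies gives $B\setminus A\subseteq Y$ up to update $t$, so the volume test does not end the round. By Lemma 6(c), a verifier can end the round by then only if some unit has been parked in $Y$.

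Each update parks at most one unit. Among the $h$ arcs scanned for it, at most $\mathrm{vol}(Y)$ have their tail in $Y$. The probability that any unit is parked in $Y$ is therefore at most $w\,\mathrm{vol}(Y)/h\le1/2$. □

Every good round, except possibly the last, has $w$ updates or gap more than $h/(2w)$. So there are at most $1+2N/w+2w\Lambda(f)/h$ good rounds. By Lemma 7, the expected number of rounds is at most twice this. Taking the expectation over the input and using Lemma 5, the expected number of rounds is
$$\tilde O\big(N/w+w^2\sqrt{\phi N}\big)=\tilde O(N^{5/6}\phi^{1/6}).$$

Starting a round and running its two verifiers costs $M^{1+o(1)}$, by Fact 1 and Lemma 3. Apart from reading a new client's list, an update spends $O(h)$ time in Grow.

The minimum cut is computed after contracting $A$ and the complement of $B$. This instance has size $O(\mathrm{vol}(B\setminus A))=O(h)$ and can be read off the adjacency lists of $B\setminus A$. The output differs from $S_0$ only inside $B\setminus A$, so its membership array and its value can be updated in time $O(h)$. All updates together thus cost
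$$O(M)+NhM^{o(1)}\le M^{1+o(1)}N^{5/6}\phi^{1/6}.\qquad\square$$

### 4.5 Exponential Lifetimes and Sliding Windows

Suppose now that edges are added at arbitrary predetermined times, with no bound on the horizon. Each edge lives for an independent exponential time of mean 1. By memorylessness, every removed edge is uniform among the edges present.

**COROLLARY 1.** *Let $m$ be given, and let all numerical parameters be polynomial in $m$. With exponential lifetimes, and for as long as the graph has at most $m$ edges, the problems of Theorem 2 take expected amortized time $m^{1/2+o(1)}$. A maximizer of $|E(S)|-\lambda|S|$, for integer $\lambda\ge1$, takes expected amortized time $m^{5/6+o(1)}$.*

PROOF. Divide the updates into phases, and restart the algorithm in each. A phase that begins with $m_0$ edges lasts $\max(m_0,1)$ updates. If $m_0<\sqrt m$, recompute after every update.

Otherwise let $N=2m_0$ and condition on the past. The current edges have fresh independent lifetimes. Consider them together with the next $m_0$ scheduled edges, over a period of length $3\ln N$. After rescaling time, this is a $(3\ln N)$-smooth input, to which Theorems 2 and 4 apply.

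The phase outlasts this period only if one of its initial edges survives the period. This has probability at most $N^{-2}$, and a phase never costs more than $N^{2+o(1)}$. Finally, the initial sizes of the phases begun during the first $U$ updates sum to $O(U)$. □

**Sliding windows with jitter.** Let one edge arrive per time unit, with an independent lifetime uniform in $[W,W+J]$, where $1\le J\le W$. Every $W$ units, start a new copy of the algorithm on the subsequent edges, and run it for $3W$ units. During its last $W$ units, a copy holds the whole current graph. Its input has $N=3W$ and $\phi=3W/J$. The expected amortized times are therefore $W^{1+o(1)}/J^{1/2}$ for Theorem 2 and $W^{1+o(1)}/J^{1/6}$ for the optimal subgraph of Theorem 4.

## 5. LOWER BOUNDS

Both reductions replace an adversarial removal by a *fuse*: a path so long that one of its edges will soon be removed by chance.

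The Orthogonal Vectors (OV) conjecture concerns two sets of $n$ vectors in $\{0,1\}^d$, with $d=\lceil\log^2n\rceil$. It states that for no $\epsilon>0$ can a randomized algorithm detect an orthogonal pair, one vector from each set, in time $O(n^{2-\epsilon})$. It follows from the randomized Strong Exponential Time Hypothesis [26].

**THEOREM 5.** *Fix $\gamma\in[0,1]$ and $\epsilon>0$, and let $\phi=N^\gamma$. Under the OV conjecture, no algorithm maintains whether $\rho^*>\lambda$, for a given rational $\lambda$, on all $\phi$-smooth inputs in expected total time $O(N^{3/2-\epsilon}\sqrt\phi)$. This holds even for simple graphs.*

PROOF. Append to each vector of the first set its complement, and append zeros to the vectors $b_1,\dots,b_n$ of the second set. Orthogonality is preserved, and each vector of the first set now has exactly $d$ ones. Split the first set into groups of at most $Q=\lceil n^{(1+\gamma)/2}\rceil$ vectors. We build one input for each group. The edges are undirected, and we orient them only for counting.

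*The fixed part* is added at time 0 and never removed.

- Take a clique on $z_1,\dots,z_5$, oriented as a strongly connected tournament with all out-degrees 2.
- For each $j$, add a vertex $b_j$ pointing to $z_1$ and $z_2$.
- For each coordinate $c$, add a path $v_{c,1}\to\dots\to v_{c,n}\to z_1$. The vertex $v_{c,j}$ also points to $b_j$ if $b_j[c]=1$, and to $z_2$ otherwise.

*The fuses.* Let $\ell=d+\lceil3Qn^{-\gamma}\ln n\rceil$. Suppose that the $i$-th vector of the group has its ones in coordinates $c_1,\dots,c_d$. At time $(i-1)/Q$, add a fresh path $y_1\to\dots\to y_\ell\to z_1$. Let $y_j$ also point to $v_{c_j,1}$ if $j\le d$, and to $z_2$ otherwise. Give $y_1$ a third edge, to $z_3$.

Each of the $\ell$ path edges has a lifetime uniform in $[0,n^{-\gamma}]$. The other edges are permanent. A fuse is still intact when the next one is added with probability at most $(1-n^\gamma/Q)^\ell\le n^{-3}$, so we may assume that this never happens. The input has $n\le N=O(n\log^2n)$ edges and is $N^\gamma$-smooth.

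*The density.* Consider the graph just after a fuse has been added. For every set $S$,
$$|E(S)|-2|S|=\sum_{v\in S}\big(d_S^+(v)-2\big),$$
where $d_S^+(v)$ counts the out-neighbours of $v$ in $S$. Only the first vertex of a fuse can contribute a positive term, and that term is at most 1.

A broken fuse contributes at most 0 in total. Indeed, if its first vertex contributes 1, follow its path until the next edge is missing or leaves $S$. The vertex where this happens contributes at most $-1$.

The whole sum is therefore at most 1. It equals 1 only if $S$ contains the set $C$ of vertices reachable from the current $y_1$, and it does equal 1 for $S=C$. Hence $\rho^*=2+1/|C|$.

Now $|C|=\ell+dn+5+r$, where $r$ counts the vectors $b_j$ that are not orthogonal to the current vector. Put
$$\lambda=2+\frac1{\ell+dn+5+n}.$$
Then $\rho^*>\lambda$ exactly when some $b_j$ is orthogonal to the current vector.

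Running the assumed algorithm on all groups takes expected time $(n/Q)\,n^{(3+\gamma)/2-\epsilon+o(1)}\le n^{2-\epsilon+o(1)}$. By Markov's inequality, this contradicts the conjecture. □

That construction uses permanent edges. For flows, exponential lifetimes already suffice. The OMv conjecture implies the following [17]. Given an $n\times n$ Boolean matrix $P$ and $n$ online pairs $(u_i,v_i)$, no bounded-error algorithm computes all the Boolean products $u_i^{\top}Pv_i$ in total time $O(n^{3-\epsilon})$, for any $\epsilon>0$.

**THEOREM 6.** *Under the OMv conjecture, for no $\epsilon>0$ can $s$–$t$ reachability with exponential lifetimes be maintained in expected amortized time $O(m^{1/2-\epsilon})$.*

PROOF. A *link* consists of $\lceil10\ln n\rceil$ parallel arcs. It loses all of them by time 1 with probability at most $n^{-4}$. A fuse is a fresh directed path of $\lceil3n\ln n\rceil$ arcs. It stays intact for time $1/n$ with probability at most $n^{-3}$.

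At time 0, link row $j$ to column $k$ whenever $P_{jk}=1$. At time $i/n$, create vertices $s_i$ and $t_i$. Link $s_i$ to the rows in $u_i$, and link the columns in $v_i$ to $t_i$. Add fuses from $s$ to $s_i$ and from $t_i$ to $t$.

With probability $1-O(n^{-2})$, at each of these moments all links survive and all earlier fuses are broken. In that case $s$ reaches $t$ exactly when $u_i^{\top}Pv_i=1$. There are $O(n^2\log n)$ arcs in all, so the total expected time would be $\tilde O(n^{3-2\epsilon})$. □

## 6. CONCLUSIONS AND FUTURE WORK

Independent random lifetimes make exact answers possible in sublinear time, even when an adversary chooses every edge that is added. With exponential lifetimes, combining additions and removals costs a factor of about $\sqrt m$ for every monotone property, and under the OMv conjecture this factor cannot be improved in general.

Three questions remain open. Can the exact value of $\rho^*$ be maintained in sublinear time in this model? Can the exponent $5/6$ be lowered to $1/2$? And is the density threshold problem easier than reachability when all lifetimes are exponential? The construction of Theorem 5 does not survive the decay of its fixed part, so it leaves this last possibility open.
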